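\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\err{\mathrm{err}}
\def\rk{\mathrm{rk}}
\def\Po{\mathrm{Po}}

\title{Best and worst stream orders for Count-Min sketch\\ with conservative updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conservative updates of a Count-Min sketch do not commute, so the error of the
sketch depends on the order of the stream. We ask how large this effect can be
when every key arrives at a fixed rate, and we answer exactly, for all hash
functions and all rates. One order is asymptotically best for all keys at once,
and another is worst for all keys at once. Their errors are given by fractional
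coverings of the hash hypergraph by peelable sets and by fractional packings of
edge covers. For two random hash functions and equal rates, the best order makes
the sketch compute Hajek's balanced loads, and the worst order makes it compute
core numbers. The two error curves leave zero at the same threshold, with
critical exponents $3$ and $2$. Up to the $3$-core threshold, a plain round-robin
stream, chosen without knowledge of the hash functions, is asymptotically a worst
order. With three or more hash functions, the error jumps at the peelability
threshold for the worst order but not for the best one. Finally, we characterize
the hypergraphs on which the order never matters. Every matroid gives one, and
the exactly solvable examples of Fusy and Kucherov are the uniform matroids.
\end{abstract}

\section{Introduction}

A \textit{Count-Min sketch} \cite{CM} estimates the multiplicities of keys in a
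stream. Each key is hashed to $k$ counters, an occurrence of the key increments
them, and a query returns the smallest of them. Under \textit{conservative
update} \cite{EV,CoMa}, an occurrence increments only those of the $k$ counters
that are currently smallest. The estimates can only improve, but the sketch is no
longer a function of the multiplicities: two permutations of one stream may give
different answers.

Analyses of conservative update have dealt with this by making the stream random.
Bianchi et al.\ \cite{BDLS} draw a fresh random set of counters at each step.
Ben Mazziane and Marfoq \cite{BM} bound the error in that model, and conjecture
that it is the worst case for the expected error. Bounds for independent keys
with arbitrary probabilities are given in \cite{EF,BAN}. Adversarial streams for
frequency sketches are studied in \cite{MFS}, where the adversary decides which
keys are inserted.

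The closest work to ours is by Fusy and Kucherov \cite{FK}, continued
experimentally in \cite{FK2}. They view counters as vertices and keys as edges of
a hypergraph, and consider equally frequent keys in random order. They prove that
the relative error vanishes below the peelability threshold and, for $k=2$, that
it does not vanish above it. Their simulations show that individual errors
cluster around several values, most of them integers. They also obtain the exact
error for one non-peelable family, the duals of complete graphs and hypergraphs;
for the dual of $K_n$ it is $1/(n-1)$.

In this paper, we ask \textit{how much of this picture is due to the random
order}. We fix the hypergraph and the rate at which each key arrives, and leave
the interleaving of the keys free. Regular Count-Min cannot tell such streams
apart in the limit. Our main result gives the least and the greatest growth rate
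of every counter under conservative update. It also shows that one stream attains
all the least values and one stream attains all the greatest.

For random graphs this yields two exact error curves, over the whole
supercritical regime. The extremal streams are in general built from the hash
functions. However, below about $1.675$ keys per counter, the worst curve is
already attained by repeating the list of keys in a fixed order. For random
hypergraphs, we show that the presence of a jump at the threshold depends on the
order, whereas integer error values occur for every order. We also explain why
the examples of \cite{FK} are solvable. On the dual of a connected graph with $n$
vertices, the extreme errors are $1/(n-1)$ and $1/(\chi_f-1)$, where $\chi_f$ is
the fractional chromatic number, and these agree only for $K_n$. More generally,
we characterize the hypergraphs on which the order is irrelevant for all rates.

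Two of our tools come from elsewhere. Splitting the sketch into levels is the
Bloom filter hierarchy of \cite{EF}. Examining a group of tied coordinates in a
fluid limit is standard in the study of longest-queue-first scheduling. In
particular, our conservation laws are analogous to the local pooling condition of
Dimakis and Walrand \cite{DW}, and our extremal streams to the bad arrival
patterns of Joo, Lin and Shroff \cite{JLS}.

Sections~\ref{sec:model} and~\ref{sec:slices} set up the model and the
combinatorial parameters. The main results are stated in Section~\ref{sec:main}
and proved in Section~\ref{sec:proofs}. Section~\ref{sec:duals} treats duals of
graphs, and Section~\ref{sec:free} gives the characterization.

\section{Conservative update on steady streams}\label{sec:model}

We use the language of \cite{FK}. The \emph{hash hypergraph} $H=(V,E)$ has a
vertex for each counter and an edge for each key, namely the nonempty set of its
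counters. It is finite, and its edges may have different sizes or be repeated.
All counters $c_v$ start at $0$, and the estimate of an edge is
$c_e=\min_{v\in e}c_v$. A \emph{draw} of $e$ adds $1$ to every $c_v$ with
$v\in e$ and $c_v=c_e$.

A \emph{stream} is a sequence of draws with positive nondecreasing time stamps,
finitely many in each bounded interval. We write $c_v(N)$ and $c_e(N)$ for the
values at time $N$, and $o_e(N)$ for the number of draws of $e$ up to that time.
The stream is \emph{steady with rates} $p\in\mathbb{R}_{\geq0}^E$ if
\[
o_e(N)/N\to p_e\qquad\text{for all }e\in E,\text{ as }N\to\infty .
\]
Time stamps are only a convenience. Restamping the $i$th draw of a steady stream
with $i/\sum_e p_e$ changes every $c_v(N)$ by $o(N)$.

A steady stream is \emph{balanced} if $p\equiv1$. The relative error of $e$ is
then $c_e(N)/N-1+o(1)$. Independent uniform draws, which form the $N$-uniform
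model of \cite{FK}, almost surely give a balanced stream. So does a
\emph{round-robin} stream, which repeats one ordering of $E$ forever.

We write $H^k_{n,m}$ for the uniformly random $k$-uniform hypergraph with $n$
vertices and $m$ edges, and $G_{n,m}$ when $k=2$. Throughout, $m=\lambda n$ with
$\lambda>0$ fixed, and \textit{w.h.p.}\ means with probability tending to $1$ as
$n\to\infty$. The limit $N\to\infty$ is always taken first.

\section{Covers, peelable sets and cores}\label{sec:slices}

For $W\subseteq U\subseteq V$, the \emph{slice} $H[W,U]$ consists of the edges
contained in $U$ but not in $W$. A set $A$ of edges of the slice is
\begin{itemize}
\item a \emph{cover} if its union contains $U\setminus W$;
\item \emph{peelable} if it can be listed so that each edge has a \emph{new}
vertex, one that lies neither in $W$ nor in an earlier edge of the list.
\end{itemize}
For $H=H[\emptyset,V]$ this is the usual notion of peelability, with the peeling
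order reversed. Given rates $p$, define
\begin{align*}
\nu(W,U)&=\max\Big\{\sum_{A\text{ cover}}y_A\ :\ y\geq0,\
   \sum_{A\ni e}y_A\leq p_e\text{ for all edges $e$ of the slice}\Big\},\\
\tau(W,U)&=\min\Big\{\sum_{A\text{ peelable}}y_A\ :\ y\geq0,\
   \sum_{A\ni e}y_A\geq p_e\text{ for all edges $e$ of the slice}\Big\}.
\end{align*}
Thus $\nu(U,U)=+\infty$ and $\tau(U,U)=0$, and $\nu=0$ if there is no cover. By
linear programming duality, for $W\neq U$ both quantities are continuous and
positively homogeneous in $p$.

We often use the following reformulation. For $a>0$, we have $\nu(W,U)\geq a$ if
and only if some random cover contains each edge $e$ with probability at most
$p_e/a$. Likewise, $\tau(W,U)\leq a$ if and only if some random peelable set
contains each edge $e$ of the slice with probability at least $p_e/a$. Subsets of
peelable sets are peelable, so these last probabilities can be made equal to
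$p_e/a$.

Two classical parameters appear when $p\equiv1$. The \emph{$d$-core} is the
largest induced sub-hypergraph of minimum degree at least $d$, and the
\emph{core number} $\kappa_v$ is the largest $d$ for which it contains $v$. Next,
let every edge split one unit among its vertices, so as to minimize the sum of
the squares of the totals received. These totals $L_v$ are unique, and are
Hajek's \emph{balanced loads} \cite{Haj}. We put $\kappa_e=\min_{v\in e}\kappa_v$
and $L_e=\min_{v\in e}L_v$. By minimality, an edge $e$ gives only to vertices $v$
with $L_v=L_e$.

We need three facts on random hypergraphs.
\begin{itemize}
\item[(R1)] For $d\geq2$, let $\beta_d$ be the largest solution in $[0,1]$ of
$\beta=\PP(\Po(2\lambda\beta)\geq d-1)$, and let $\lambda^{(d)}$ be the infimum
of the $\lambda$ with $\beta_d>0$. We have $\lambda^{(2)}=1/2$,
$\lambda^{(3)}\approx1.675$ and $\lambda^{(d)}\to\infty$. If $d=2$ or
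$\lambda\neq\lambda^{(d)}$, the fractions of edges and of vertices of $G_{n,m}$
in the $d$-core tend in probability to $\beta_d^2$ and
$\PP(\Po(2\lambda\beta_d)\geq d)$. For $d\geq3$ and $\lambda<\lambda^{(d)}$, the
$d$-core is w.h.p.\ empty \cite{PSW,JL}.
\item[(R2)] The empirical distribution of the loads $L_v$ in $G_{n,m}$ converges
weakly, in probability, to a deterministic law, which is described by a
distributional fixed-point equation \cite[Theorems~1 and~2]{AS}. We denote by $L$
a random variable with this law.
\item[(R3)] For $k\geq3$ there are $\lambda_k,\alpha_k>0$ such that w.h.p.\
$H^k_{n,m}$ is peelable if $\lambda<\lambda_k$, and has at least $\alpha_kn$
vertices in its $2$-core if $\lambda>\lambda_k$ \cite{Mol}.
\end{itemize}
We also use the fact that the sum of the squared degrees is w.h.p.\ $O(n)$, so
that any $\delta n$ vertices meet $O(\sqrt\delta\,n)$ edges.

\section{Extremal orders}\label{sec:main}

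\subsection{Main results}

For a vertex $v$ and an edge $e$, define
\[
C_v^-=\min_{W\not\ni v}\tau(W,V),\qquad
C_v^+=\max_{U\ni v}\nu(\emptyset,U),\qquad
C_e^\pm=\min_{v\in e}C_v^\pm .
\]

\begin{theorem}[best and worst orders]\label{theo:main}
Let $H$ be a hypergraph and $p\in\mathbb{R}_{\geq0}^E$. Every steady stream with
rates $p$ satisfies, for all $v\in V$,
\[
C_v^-\ \leq\ \liminf_{N\to\infty}\frac{c_v(N)}N\ \leq\
\limsup_{N\to\infty}\frac{c_v(N)}N\ \leq\ C_v^+ .
\]
One such stream has $c_v(N)/N\to C_v^-$ for all $v$, and another has
$c_v(N)/N\to C_v^+$ for all $v$. If $p$ is rational, both can be taken periodic.
\end{theorem}

The same statements follow for the estimates $c_e$. In the rest of this section
$p\equiv1$. The least and the greatest limiting average error over all balanced
streams are then
\[
\err^\pm(H)=\frac1{|E|}\sum_{e\in E}(C_e^\pm-1).
\]
For random graphs we determine both.

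\begin{theorem}[case $k=2$]\label{theo:graphs}
In $G=G_{n,\lambda n}$, the averages over all edges of $|C_e^--\max(1,L_e)|$ and
of $|C_e^+-\kappa_e|$ tend to $0$ in probability. Consequently, in probability,
\[
\err^-(G)\to f^-(\lambda)=\frac1\lambda\,\EE\big[L\,(L-1)^+\big],\qquad
\err^+(G)\to f^+(\lambda)=\sum_{d\geq2}\beta_d^2 ,
\]
where the second limit requires $\lambda\notin\{\lambda^{(d)}:d\geq3\}$. Both
functions vanish for $\lambda\leq1/2$. For $\lambda=(1+\varepsilon)/2$ with
$\varepsilon\downarrow0$, we have $f^-(\lambda)\sim\frac43\varepsilon^3$ and
$f^+(\lambda)\sim4\varepsilon^2$.
\end{theorem}

The proof of \cite[Theorem~3]{FK} gives a lower bound of order $\varepsilon^3$
without using the randomness of the order. Theorem~\ref{theo:graphs} gives the
optimal bound of this kind for every $\lambda$. The next result shows that the
worst case does not need an adversary.

\begin{theorem}[round-robin is worst]\label{theo:rr}
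Let $\lambda<\lambda^{(3)}$. Run a round-robin stream on $G_{n,\lambda n}$, with
the keys ordered independently of the hash functions, so that the edges are in a
uniformly random order. As $n\to\infty$, the lower and upper limits in $N$ of the
average relative error both tend in probability to $f^+(\lambda)=\beta^2$, where
$\beta$ is the largest solution of $\beta=1-e^{-2\lambda\beta}$.
\end{theorem}

For $k\geq3$, the two extremal orders behave differently at the threshold.

\begin{theorem}[case $k\geq3$]\label{theo:hyper}
For $k\geq3$ there is $\delta_k>0$ such that $H=H^k_{n,\lambda n}$ has the
following properties w.h.p.
\begin{itemize}
\item[(i)] If $\lambda<\lambda_k$, then $\err^+(H)=0$.
\item[(ii)] If $\lambda>\lambda_k$, then $\err^+(H)\geq\delta_k$, whereas
$\max_eC_e^-\leq\lambda/\lambda_k+o(1)$.
\item[(iii)] For each integer $d$ with $1\leq d\leq\lambda$, there are
$\Omega(n)$ edges whose relative error tends to $d-1$ on every balanced stream.
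This also holds for $k=2$.
\end{itemize}
\end{theorem}

\subsection{Examples}\label{sec:examples}

Take the three edges $\{u\},\{u,v\},\{v\}$. They split into two covers, and any
two of them are peelable, but not all three. One finds $C^-=3/2$ and $C^+=2$ at
both vertices. Now draw the edges according to independent Poisson processes of
rate $1$. Then $|c_u-c_v|$ is a birth-and-death chain. It leaves $0$ at rate $2$,
and elsewhere moves up at rate $1$ and down at rate $2$, so it equals $0$ a third
of the time. Hence $c_u+c_v$ grows at rate $3+1/3$, and each counter at rate
$5/3$. The random order is neither best nor worst.

The process is monotone in the initial values of the counters
\cite[proof of Lemma~8]{FK}. Consider an edge of a graph whose two ends have
degree $2$, and set all other counters to $+\infty$. The computation above shows
that this edge has limiting error at most $2/3$ under independent draws. In
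Theorem~\ref{theo:rr}, almost all edges of the $2$-core have error close to $1$.

If all edges have size at most $k$ and $p\equiv 1$, Lemma~\ref{lem:compare} below
gives $C_v^+\leq kC_v^-$. The factor $k$ is optimal. Take the complete
$k$-uniform hypergraph with $n$ vertices and $m$ edges, where $k$ divides $n$. A
random perfect matching gives $C^+\geq km/n$, and a randomly relabelled peelable
set of $n-k+1$ edges gives $C^-\leq m/(n-k+1)$.

\section{Proofs of main results}\label{sec:proofs}

The idea behind Theorem~\ref{theo:main} is that, when a group of counters rises
together, the draws that take it through a given level form a set that is both a
cover and peelable. This bounds the speed of the group from both sides. The
groups may change with time, so we first need rules for comparing slices.

\subsection{Combining slices}

\begin{lemma}\label{lem:glue}
Let $W\subseteq U\subseteq V$ and $Z\subseteq V$.
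\begin{itemize}
\item[(a)] $\nu(W\cup Z,U\cup Z)\geq\nu(W,U)$ and
$\tau(W\cap Z,U\cap Z)\leq\tau(W,U)$.
\item[(b)] If $W\subseteq Z$, then
$\nu(\emptyset,Z\cup U)\geq\min(\nu(\emptyset,Z),\nu(W,U))$.
\item[(c)] If $Z\subseteq U$, then
$\tau(W\cap Z,V)\leq\max(\tau(W,U),\tau(Z,V))$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Removing from a cover of $H[W,U]$ its edges inside $W\cup Z$ leaves a cover
of $H[W\cup Z,U\cup Z]$. The edges of $H[W\cap Z,U\cap Z]$ are the edges of
$H[W,U]$ inside $Z$. A peelable set restricted to these edges stays peelable,
with the same new vertices.

(b) By (a), $\nu(Z,Z\cup U)\geq\nu(W,U)$. The slices $H[\emptyset,Z]$ and
$H[Z,Z\cup U]$ share no edge, and the union of a cover of each is a cover of
$H[\emptyset,Z\cup U]$. Apply this to random covers.

(c) By (a), $\tau(W\cap Z,Z)\leq\tau(W,U)$. The slices $H[W\cap Z,Z]$ and
$H[Z,V]$ partition the edges of $H[W\cap Z,V]$. A peelable set of the first
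followed by a peelable set of the second is peelable, because the new vertices of
the second lie outside $Z$. Apply this to random peelable sets.
\end{proof}

Take $W=\emptyset$ in (b) and $U=V$ in (c). For every $a\geq0$, the sets $Z$ with
$\nu(\emptyset,Z)\geq a$ are closed under union, and those with $\tau(Z,V)\leq a$
are closed under intersection. By the definition of $C^\pm$, it follows that
\begin{align}
\{v:C_v^+\geq a\}&\ \text{ is the largest set $Z$ with }\nu(\emptyset,Z)\geq a,
\label{eq:plus}\\
\{v:C_v^->a\}&\ \text{ is the smallest set $Z$ with }\tau(Z,V)\leq a.
\label{eq:minus}
\end{align}

\subsection{Proof of Theorem~\ref{theo:main}}

\subsubsection{The bounds}

Fix a steady stream. Counters are nondecreasing, and for $0\leq s<s'\leq1$,
\[
c_u(Ns')-c_u(Ns)\leq N(s'-s)\sum_ep_e+o(N).
\]
Hence every sequence of values $N\to\infty$ has a subsequence along which
$c_u(Ns)/N\to x_u(s)$ for all $u\in V$ and $s\in[0,1]$, where $x_u$ is Lipschitz
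and $x_u(0)=0$. We work along such a subsequence, and have to show that
$C_v^-\leq x_v(1)\leq C_v^+$.

Call $s\in(0,1)$ \emph{regular} if all $x_u$ are differentiable at $s$, and any
two with the same value at $s$ have the same derivative there. Almost every $s$
is regular, since a zero of $x_u-x_{u'}$ with nonzero derivative is isolated.

\begin{lemma}\label{lem:speed}
Let $s$ be regular and let $h$ be one of the values $x_u(s)$. Put
$U=\{u:x_u(s)\geq h\}$ and $W=\{u:x_u(s)>h\}$, and let $\xi$ be the common value
of $x_u'(s)$ for $u\in U\setminus W$. Then $\tau(W,U)\leq\xi\leq\nu(W,U)$.
\end{lemma}
\begin{proof}
Take $\delta>0$ small and then $N$ large. Throughout the window
$(Ns,N(s+\delta)]$, all counters in $W$ exceed all counters in $U\setminus W$,
which exceed all counters outside $U$. So in this window only draws of edges of
$H[W,U]$ can change a counter in $U\setminus W$, and each of these edges has its
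minimum in $U\setminus W$.

The \emph{level} of a draw of $e$ is the value of $c_e$ just after it. Let $A_j$
be the set of edges of $H[W,U]$ that are drawn at level $j$ in the window.
Different draws of one edge have different levels. So an edge $e$ of the slice
lies in exactly $q_e$ of the sets $A_j$, where $q_e=p_e\delta N+o(N)$ is its
number of draws in the window.

Each $A_j$ is peelable, in chronological order. Indeed, just before its draw, an
edge of $A_j$ has a vertex in $U\setminus W$ with counter $j-1$, while all
vertices of earlier edges of $A_j$ have counters at least $j$.

Let $h_0,h_0'$ be the least and the greatest counter on $U\setminus W$ at the
start of the window, and $h_1,h_1'$ those at its end. The set $A_j$ is empty
unless $h_0<j\leq h_1'$. If $h_0'<j\leq h_1$, then every counter in
$U\setminus W$ passes from $j-1$ to $j$ in the window, so $A_j$ is a cover.
Writing $\tau_q,\nu_q$ for the parameters computed with $q$ in place of $p$, we
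get
\[
\tau_q(W,U)\leq h_1'-h_0,\qquad \nu_q(W,U)\geq h_1-h_0' .
\]
Divide by $\delta N$, let $N\to\infty$, and then let $\delta\to0$. The left sides
tend to $\tau(W,U)$ and $\nu(W,U)$, and both right sides tend to $\xi$.
\end{proof}

Let $a>C_v^+$ and let $Z$ be the set in \eqref{eq:plus}, so that $v\notin Z$. Put
$y(s)=\max_{u\notin Z}x_u(s)$. At a regular time $s$, apply Lemma~\ref{lem:speed}
with $h=y(s)$. Then $y'(s)=\xi$, $W\subseteq Z$ and $U\not\subseteq Z$. By
Lemma~\ref{lem:glue}(b) and the maximality of $Z$, we have $\nu(W,U)<a$. Thus
$y'<a$ almost everywhere, and $x_v(1)\leq y(1)\leq a$.

Let now $0\leq a<C_v^-$ and let $Z$ be the set in \eqref{eq:minus}, so that
$v\in Z$. Put $y(s)=\min_{u\in Z}x_u(s)$ and again take $h=y(s)$. This time
$Z\subseteq U$ and $Z\not\subseteq W$. By Lemma~\ref{lem:glue}(c) and the
minimality of $Z$, we have $\tau(W,U)>a$. Thus $y'>a$ almost everywhere, and
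$x_v(1)\geq y(1)\geq a$. This proves the bounds.

The argument only used that $o_e(Ns)/N\to p_es$ for $s\in[0,1]$, so the stream
may also depend on $N$. In particular, the bounds hold almost surely in the
$N$-balanced model of \cite{FK}, where $N$ copies of each key are randomly
shuffled.

\subsubsection{The extremal streams}

A \emph{batch} is a list of edges. To play it at rate $y>0$ means to draw its
edges consecutively at each of the times $1/y,2/y,\ldots$. Batches due at the
same time are played one after another, in a fixed order.

\medskip\noindent\textit{Worst order.}
Let $a_1>\cdots>a_r$ be the positive values of $C_v^+$, and put $a_{r+1}=0$. Let
$Z_0=\emptyset$ and $Z_i=\{v:C_v^+\geq a_i\}$ for $1\leq i\leq r$. By
\eqref{eq:plus} and Lemma~\ref{lem:glue}(a), $\nu(Z_{i-1},Z_i)\geq a_i$. Choose
independent random covers $A_i$ of the slices $H[Z_{i-1},Z_i]$, with
$\PP(e\in A_i)\leq p_e/a_i$.

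For each $i$ and each outcome of $(A_1,\ldots,A_i)$, play the batch
$A_1\cdots A_i$ at rate $a_i-a_{i+1}$ times the probability of that outcome. We
say that this batch has type $i$. The batches of type at least $j$ have total
rate $a_j$, so an edge $e$ of $H[Z_{j-1},Z_j]$ is drawn at rate
$a_j\PP(e\in A_j)\leq p_e$. Add one-edge batches to bring the rate of every edge
up to $p_e$.

A batch of type at least $j$ covers $Z_j$ by edges inside $Z_j$. If all counters
on $Z_j$ are at least $h$ before the batch, they are therefore all at least $h+1$
after it. Hence $c_v(N)\geq a_jN-O(1)$ on $Z_j$. Together with the upper bound,
this gives $c_v(N)/N\to C_v^+$ for all $v$.

\medskip\noindent\textit{Best order.}
Define $a_i$ and $Z_i$ in the same way from $C^-$. By \eqref{eq:minus} with
$a=0$, the edges not contained in $Z_r$ have rate $0$. By \eqref{eq:minus} and
Lemma~\ref{lem:glue}(a),
$\tau(Z_{i-1},Z_i)\leq\tau(Z_{i-1},V)\leq a_i$. Choose independent random
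peelable sets $A_i$ of the slices $H[Z_{i-1},Z_i]$, with
$\PP(e\in A_i)=p_e/a_i$, and list each so that every edge has a new vertex. Play
the batches $A_1\cdots A_i$ as before. Every edge $e$ is drawn at rate exactly
$p_e$.

Fix $j$, and let $h$ be the greatest counter outside $Z_{j-1}$ before some batch.
The edges of $A_1,\ldots,A_{j-1}$ lie in $Z_{j-1}$ and do not affect these
counters. Any later edge of the batch has a vertex outside $Z_{j-1}$ that the
batch has not yet touched. Its minimum is then at most $h$, so its draw raises no
counter beyond $h+1$. Thus $h$ is unchanged by batches of type less than $j$, and
grows by at most $1$ in the others. Hence $c_v(N)\leq a_jN$ outside $Z_{j-1}$,
and counters outside $Z_r$ stay at $0$. Together with the lower bound, this gives
$c_v(N)/N\to C_v^-$ for all $v$.

If $p$ is rational, the linear programs have rational optimal solutions. All
batch rates can then be taken rational, and both streams are periodic. This
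completes the proof of Theorem~\ref{theo:main}.

\subsection{Comparison with loads and cores}

From here to the end of Section~\ref{sec:duals}, $p\equiv1$. Note that
$C_e^-\geq1$, since $c_e\geq o_e$.

\begin{lemma}\label{lem:compare}
Let all edges of $H$ have size at most $k$.
\begin{itemize}
\item[(a)] Suppose that each edge inside $U$ can split one unit among its
vertices so that every vertex of $U$ receives at least $a$. Then $C_v^-\geq a$
for all $v\in U$.
\item[(b)] For all $v$, we have
$\max(L_v,\kappa_v/k)\leq C_v^-\leq C_v^+\leq\kappa_v$.
\item[(c)] If $\kappa_v\geq2$, then $C_v^+\geq1+1/k$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $v\in U\setminus W$. Whatever $U\setminus W$ receives comes from edges of
$H[W\cap U,U]$, so this slice has at least $a|U\setminus W|$ edges. Its peelable
sets have at most $|U\setminus W|$ edges. Hence
$\tau(W,V)\geq\tau(W\cap U,U)\geq a$.

(b) An edge that gives load to $U=\{u:L_u\geq L_v\}$ lies inside $U$, so (a)
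yields $C_v^-\geq L_v$. Equal splitting in the $\kappa_v$-core yields
$C_v^-\geq\kappa_v/k$. Theorem~\ref{theo:main} implies $C_v^-\leq C_v^+$.
Finally, $\nu(\emptyset,U)$ is at most the minimum degree of the sub-hypergraph
induced by $U$, which is at most $\kappa_v$ when $v\in U$.

(c) For each vertex of the $2$-core, choose two edges of the $2$-core that
contain it, and declare them adjacent. This defines a graph of maximum degree at
most $k$ on the edges of the $2$-core. Colour it properly with $k+1$ colours. The
complement of a uniformly random colour class is a cover of the $2$-core, and
contains each edge with probability $k/(k+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:rr}}

\begin{lemma}\label{lem:cycle}
Let $e_1,\ldots,e_\ell$ be the edges of a cycle in a graph, with indices modulo
$\ell$. Suppose that $e_i$ is drawn at the times $t_i,t_i+1,t_i+2,\ldots$, where
the $t_i\in(0,1]$ are distinct. Let $b$ be the number of $i$ with $t_i<t_{i+1}$,
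and let $\gamma=\max(b,\ell-b)/\ell$. Then $\liminf c_{e_i}(N)/N\geq1/\gamma$ for
all $i$.
\end{lemma}
\begin{proof}
Consider a draw of $e_i$ at a time $t>1$, and the last earlier draws of $e_{i-1}$
and of $e_{i+1}$. Each end of $e_i$ belongs to one of these two edges. So the
level of the draw exceeds the smaller of their two levels. Move to the draw of
smaller level, and repeat until the time is at most $1$. This gives a walk on
$\mathbb{Z}/\ell\mathbb{Z}$ whose length $j$ is at most $c_{e_i}(t)$.

A step from $i$ to $i'$ goes back in time by $(t_i-t_{i'})\bmod1$. A step and its
reverse together take time $1\leq2\gamma$. A full turn takes time $b$ or
$\ell-b$, which is at most $\gamma\ell$. After cancelling all back-and-forth
pairs and removing all full turns, fewer than $\ell$ steps remain. Hence
$t-1\leq\gamma j+\ell$.
\end{proof}

For the round-robin stream, let $\rho_e=\liminf c_e(N)/N$. We claim that, for
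every $\lambda$,
\begin{equation}\label{eq:rr}
\frac1m\sum_{e:\ \kappa_e\geq2}(2-\rho_e)^+\to0\quad\text{in probability.}
\end{equation}
First, the expected number of edges of the $2$-core that lie on no cycle is
$o(n)$. Indeed, such an edge $e$ joins two different components of $G-e$, each
containing a cycle. If $e$ is a uniformly chosen edge, then $G-e$ is distributed
as $G_{n,m-1}$, and $e$ is a uniform non-edge of it. W.h.p.\ all but $o(n)$
vertices of $G_{n,m-1}$ lie in its largest component or in tree components
\cite{ER}, so the event has probability $o(1)$.

Next, fix $g$. The expected number of edges on cycles shorter than $g$ is $O(1)$.
Through each remaining edge $e$ of the $2$-core, choose a cycle, of length
$\ell\geq g$, without looking at the order of the edges. Its parameter $b$ has
mean $\ell/2$. It has variance at most $\ell$, because non-adjacent comparisons
are independent. By Lemma~\ref{lem:cycle},
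$(2-\rho_e)^+\leq4(\gamma-1/2)$, which has mean at most $4/\sqrt g$. Since $g$ is
arbitrary, \eqref{eq:rr} follows.

If $\lambda<\lambda^{(3)}$, then w.h.p.\ every $\kappa_e$ is $1$ or $2$. Also
$1\leq\rho_e\leq\limsup c_e(N)/N\leq\kappa_e$, by Theorem~\ref{theo:main} and
Lemma~\ref{lem:compare}(b). By \eqref{eq:rr}, the lower and upper limits of the
average error are therefore within $o(1)$ of the fraction of edges in the
$2$-core. This fraction tends to $\beta_2^2$ by (R1).

\subsection{Proof of Theorem~\ref{theo:graphs}}

We use two classical polyhedral theorems, see \cite[Chapters~27 and~50]{Sch}. Let
$z\in[0,1]^E$. In a graph without isolated vertices, $z$ is a convex combination
of edge covers if and only if, for each vertex set $S$ of odd size, the edges
meeting $S$ have total weight at least $(|S|+1)/2$. In a multigraph, $z$ is a
convex combination of forests if and only if, for each nonempty vertex set $S$,
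the edges inside $S$ have total weight at most $|S|-1$.

Let $m(S)$ be the number of edges of $G$ inside $S$, and fix an integer $g\geq3$.
By (R1), w.h.p.\ all core numbers are at most a constant $D=D(\lambda)$. By
Lemma~\ref{lem:compare}(b), so are all $L_v$ and $C_v^\pm$.

\medskip\noindent\textit{Worst order.}
We know that $1\leq C_e^+\leq\kappa_e$. Since $C_e^+\geq\rho_e$, the edges with
$\kappa_e=2$ are dealt with by \eqref{eq:rr}. Let $d\geq3$. By a first moment
bound, w.h.p.\ $m(S)\leq|S|$ for all sets of fewer than $g$ vertices. Let $S$ be
an odd set of vertices of the $d$-core. It meets at least $d|S|-m(S)$ edges of
that core, and also at least $d|S|/2$. The first bound equals $d$ if $|S|=1$, and
is at least $(d-1)|S|\geq d(|S|+1)/2$ if $3\leq|S|<g$. Using the second bound
when $|S|\geq g$, we find that $S$ always meets at least $a(|S|+1)/2$ edges,
where $a=dg/(g+1)$.

The constant vector $1/a$ is therefore a convex combination of edge covers of the
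$d$-core. Hence $C_e^+\geq\kappa_e\,g/(g+1)$ whenever $\kappa_e\geq3$. As $g$ is
arbitrary, the average of $|C_e^+-\kappa_e|$ tends to $0$. The formula for $f^+$
follows from (R1), because $\kappa_e-1$ is the number of $d\geq2$ for which $e$
is in the $d$-core.

\medskip\noindent\textit{Best order.}
We know that $C_e^-\geq\max(1,L_e)$. Let $B$ be the set of vertices on cycles
shorter than $g$, so that $|B|=o(n)$ w.h.p. Fix $a\geq1$, put $a'=ag/(g-1)$, and
choose $W\supseteq B$ to maximize $m(W)-a|W|$. For every $S$ disjoint from $W$,
\[
m(S)\leq m(W\cup S)-m(W)\leq a|S| .
\]
Delete the edges inside $W$ and contract $W$ to one vertex. We check the forest
inequalities for the constant vector $1/a'$. For sets containing the contracted
vertex, they follow from the display. Any other set $S$ has
$m(S)\leq a|S|\leq a'(|S|-1)$ if $|S|\geq g$, and induces a forest if $|S|<g$.

A forest of the contracted graph is peelable in $G[W,V]$: root each tree, at the
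contracted vertex if the tree contains it, and list its edges away from the root.
So $\tau(W,V)\leq a'$, and $C_v^-\leq a'$ for all $v\notin W$.

We now show that $W$ has few vertices of small load. The edges inside $W$ give
all their load to $W$. The set $W^*=\{v:L_v>a\}$ satisfies
$m(W^*)=\sum_{v\in W^*}L_v$. Comparing $W$ with $W^*\cup B$, we get
\begin{equation}\label{eq:loads}
\sum_{v\in W}(L_v-a)\ \geq\ m(W)-a|W|\ \geq\ \sum_{v\in V}(L_v-a)^+-a|B| .
\end{equation}
Hence $\sum_{v\in W}(a-L_v)^+\leq a|B|$, and only $o(n)$ vertices of $W$ have
$L_v\leq a-1/g$.

Let $a$ run through the multiples of $1/g$ in $[1,D+1]$. We obtain
$C_v^-\leq\max(1,L_v)+O(1/g)$ for all but $o(n)$ vertices, and the exceptions
meet $o(n)$ edges. As $g$ is arbitrary, the average of $|C_e^--\max(1,L_e)|$
tends to $0$. Each edge $e$ gives its unit to vertices of load $L_e$, so
$\sum_e(L_e-1)^+=\sum_vL_v(L_v-1)^+$. The formula for $f^-$ now follows from
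(R2).

\medskip\noindent\textit{Behaviour at the threshold.}
For $\lambda\leq1/2$ all $\beta_d$ vanish, so $f^-=f^+=0$. Let
$\lambda=(1+\varepsilon)/2$ and $\mu=2\lambda\beta_2$. From $\beta_2=1-e^{-\mu}$
we get $\mu\sim\beta_2\sim2\varepsilon$, so $f^+\sim4\varepsilon^2$.

By \eqref{eq:loads} with $a=1$ and $B=\emptyset$, the sum $\sum_v(L_v-1)^+$ is
the maximum of $m(W)-|W|$. This maximum is attained at the $2$-core, since
neither adding the $2$-core to $W$ nor removing a vertex of degree at most $1$ in
$W$ decreases $m(W)-|W|$. By (R1),
\[
\EE(L-1)^+=\tfrac12\mu(1-e^{-\mu})-\PP(\Po(\mu)\geq2)
\sim\tfrac1{12}\mu^3\sim\tfrac23\varepsilon^3 .
\]
It remains to show that $L\leq2\lambda=1+\varepsilon$ almost surely, for then
$f^-\sim2\,\EE(L-1)^+$. Suppose that $\PP(L>a)>0$. Then w.h.p.\ $W^*$ has linear
size and $m(W^*)>a|W^*|$. Keep each edge independently with probability
$\theta<1/(2\lambda)$. W.h.p.\ at least $(\theta a-o(1))|W^*|$ edges remain
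inside $W^*$. The remaining graph is a subcritical random graph, so w.h.p.\ none
of its subgraphs has more edges than vertices \cite{ER}. Hence $\theta a\leq1$,
and so $a\leq2\lambda$.

\subsection{Proof of Theorem~\ref{theo:hyper}}

(i) In a peelable hypergraph all core numbers are at most $1$. Apply (R3) and
Lemma~\ref{lem:compare}(b).

\medskip\noindent
(ii) By (R3), w.h.p.\ the $2$-core has at least $2\alpha_kn/k$ edges. It also has
at least $m-n$ edges, as each peeled edge uses up a vertex. Using the first bound
for $\lambda\leq2$ and the second for $\lambda>2$, we see that it contains a
fraction at least $\alpha_k/k$ of the edges. By Lemma~\ref{lem:compare}(c), we
can take $\delta_k=\alpha_k/k^2$.

Fix $0<\lambda'<\lambda_k$, and let $A$ be a uniformly random set of $\lambda'n$
edges of $H$. It is distributed as $H^k_{n,\lambda'n}$. By (R3) and Markov's
inequality, w.h.p.\ $H$ is such that $A$ is peelable with conditional probability
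$1-o(1)$. For such $H$, the set $A$ conditioned on being peelable contains each
edge with probability at least $\lambda'/\lambda-o(1)$. Thus
$C_v^-\leq\tau(\emptyset,V)\leq\lambda/\lambda'+o(1)$ for all $v$. Let $\lambda'$
tend to $\lambda_k$.

\medskip\noindent
(iii) Fix a small $\eta>0$. Let $V_0$ consist of the first $(1-\eta)n$ vertices,
and let $H_0$ be the sub-hypergraph it induces. W.h.p.\ $H_0$ has
$((1-\eta)^k\lambda+o(1))n$ edges and at most $(1-e^{-k\lambda}+o(1))n$
non-isolated vertices. Let $U_0$ be the set of vertices whose balanced load in
$H_0$ is at least $d$. The other vertices receive in total at most
$d(1-e^{-k\lambda}+o(1))n$. Since $d\leq\lambda$ and $\eta$ is small, $U_0$
receives $\Omega(n)$. So it meets $\Omega(n)$ edges, and $|U_0|=\Omega(n)$.

Call $v\notin V_0$ \emph{good} if it has degree $d$ in $H$ and all the other
vertices of its edges lie in $U_0$. Given $H_0$, the remaining $\Theta(n)$ edges
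are a uniform sample of the $k$-sets not contained in $V_0$. So each
$v\notin V_0$ is good with probability bounded away from $0$, and these events
are asymptotically pairwise independent. By Chebyshev's inequality, w.h.p.\ there
are $\Omega(n)$ good vertices.

Let $v$ be good. Keep the balanced splitting of the edges inside $U_0$, and let
the $d$ edges at $v$ give their units to $v$. By Lemma~\ref{lem:compare}(a),
$C^-\geq d$ on $U_0\cup\{v\}$. On the other hand $C_v^+\leq\kappa_v\leq d$. Hence
$C_e^-=C_e^+=d$ for each edge $e$ at $v$.

\section{Analysis for duals of graphs}\label{sec:duals}

Let $\Gamma$ be a graph. To avoid confusion, we speak of its \emph{nodes} and
\emph{links}. Its dual is the $2$-regular hypergraph whose vertices are the links
and whose edges are the nodes, each node being identified with its set of links.
The fractional chromatic number $\chi_f$ of $\Gamma$ is the least $x$ such that
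some random independent set contains every node with probability at least $1/x$.

\begin{theorem}\label{theo:duals}
Let $\Gamma$ be a connected simple graph with $n\geq2$ nodes. For balanced
streams on its dual, every edge $e$ satisfies
\[
C_e^--1=\frac1{n-1},\qquad C_e^+-1=\frac1{\chi_f-1}.
\]
\end{theorem}
\begin{proof}
Omit one node, and list the others by decreasing distance from it. Each listed
node has a link to a node closer to the omitted one, and this link is new. So any
$n-1$ nodes are peelable, and $\tau(\emptyset,V)\leq n/(n-1)$. Conversely, let
$W\neq V$, and take a component with $n'\geq2$ nodes of the graph formed by the
links outside $W$. No peelable set of $H[W,V]$ contains all these nodes, as the
last one listed would have no new link. Hence
$\tau(W,V)\geq n'/(n'-1)\geq n/(n-1)$.

The covers of $H[\emptyset,V]$ are the complements of the independent sets of
$\Gamma$. Therefore $1/\nu(\emptyset,V)=1-1/\chi_f$. Let now
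$\emptyset\neq U\neq V$, and let $S$ be the set of nodes all of whose links are
in $U$. If $S$ is empty, then $\nu(\emptyset,U)=0$. Otherwise, by connectivity,
some link has exactly one end in $S$. This end belongs to every cover of
$H[\emptyset,U]$, so $\nu(\emptyset,U)\leq1$.
\end{proof}

The two values coincide if and only if $\chi_f=n$, that is, $\Gamma=K_n$. So the
error $1/(n-1)$ of \cite[Theorem~4]{FK} holds for every balanced stream, and on
no other connected graph is the error independent of the order. For a large
connected cubic graph, the best error is close to $0$, and the worst is at least
$1/2$ by Brooks' theorem. By comparison, the value measured in \cite{FK} on
random $2$-regular $3$-hypergraphs, in random order, is about $0.217$. Since
computing $\chi_f$ is NP-hard \cite{GLS}, so is computing $C_e^+$ on general
hypergraphs.

\section{Non-uniform rates and order-free hypergraphs}\label{sec:free}

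Call $H$ \emph{order-free} if $C_e^-=C_e^+$ for all edges $e$ and all rates $p$.
By Theorem~\ref{theo:main}, these are the hypergraphs on which the limiting
estimates are a function of the rates, as they are for regular Count-Min.

A \emph{minor} of $H$ is given by a union $X$ of edges, possibly empty, and a
nonempty set $F$ of edges not contained in $X$. Its edges are the sets
$e\setminus X$ for $e\in F$, and its vertex set is their union. A
\emph{conservation law} of a hypergraph is a weighting $w\geq0$ of its edges in
which every peelable set has weight at most $1$ and every cover has weight at
least $1$. An \emph{exchange set} is a nonempty set $K$ of edges such that, for
every $e\in K$, every edge $f$ and every union $Y$ of edges,
\begin{equation}\label{eq:exchange}
e\not\subseteq Y\ \text{ and }\ e\subseteq Y\cup f
\quad\Longrightarrow\quad
f\in K\ \text{ and }\ f\subseteq Y\cup e .
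\end{equation}
For instance, an edge containing a vertex of degree $1$ is an exchange set by
itself.

\begin{theorem}\label{theo:free}
For a hypergraph $H$, the following are equivalent:
\begin{itemize}
\item[(a)] $H$ is order-free;
\item[(b)] every minor of $H$ has a conservation law;
\item[(c)] every minor of $H$ has an exchange set.
\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Suppose that the minor given by $X$ and $F$ has no
conservation law. Let $P$ be the set of weightings $w\geq0$ that give each of its
peelable sets weight at most $1$. This is a polytope, since single edges are
peelable. Let $Q$ be the convex hull of the indicator vectors of its covers. Then
$\max_{w\in P}\min_{q\in Q}w\cdot q<1$. By the minimax theorem, some $q\in Q$ has
$\max_{w\in P}w\cdot q<1$.

Give rates $q$ to the edges of $F$, rate $1$ to the edges inside $X$, and rate
$0$ to all others. By duality, $\tau(X,V)=\max_{w\in P}w\cdot q<1$, so $C_e^-<1$
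for $e\in F$. Let $U$ be the union of $X$ and the edges of $F$. The edges inside
$X$, together with a random cover of the minor with mean $q$, form a random cover
of $H[\emptyset,U]$. So $\nu(\emptyset,U)\geq1$, and $C_e^+\geq1$ for $e\in F$.

(b)$\Rightarrow$(a). Fix $p$ and a vertex $v$ with $C_v^+>0$. Let $U\ni v$ attain
$C_v^+$ and let $W\not\ni v$ attain $C_v^-$. Replacing $W$ by the union of the
edges inside it leaves the edges of $H[W,V]$ unchanged and keeps peelable sets
peelable. So we may assume that $W$ is a union of edges. By
Lemma~\ref{lem:glue}(a),
\[
C_v^+\leq\nu(W,W\cup U),\qquad \tau(W,W\cup U)\leq C_v^- .
\]
The slice $H[W,W\cup U]$ has a cover. It therefore has the same covers and
peelable sets as the minor given by $W$ and the edges of the slice. A
conservation law $w$ of this minor yields
$\nu(W,W\cup U)\leq w\cdot p\leq\tau(W,W\cup U)$. Hence $C_v^+\leq C_v^-$.

(b)$\Rightarrow$(c). We work inside a minor with a conservation law $w$, and show
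that $K=\{e:w_e>0\}$ is an exchange set. Call a list of edges a \emph{chain} if
each of its edges has a new vertex. Every union of edges is the union of a chain,
every chain extends to a covering chain, and every covering chain has weight
exactly $1$. In particular, $K$ is nonempty.

Let $e\in K$, $e\not\subseteq Y$ and $e\subseteq Y\cup f$. Take a chain $S$ with
union $Y$, and extend the chain $S,f$ to a covering chain $S,f,T$. If
$f\not\subseteq Y\cup e$, then $S,e,f,T$ is a covering chain of weight $1+w_e$,
which is impossible. So $Y\cup e=Y\cup f$. Then $S,e,T$ is a covering chain too,
and $w_f=w_e>0$.

(c)$\Rightarrow$(b). We work inside a minor with an exchange set $K$. For
$A\subseteq K$, let $\mathrm{cl}(A)$ be the set of edges of $K$ contained in the
union of $A$. This closure operator has the exchange property, by
\eqref{eq:exchange}. It is therefore the closure of a matroid on $K$, of some
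rank $r\geq1$.

If $A$ is peelable, no edge of $A\cap K$ is in the closure of the earlier ones.
So $A\cap K$ is independent, and $|A\cap K|\leq r$. Let now $A$ be a cover, and
remove its edges outside $K$ one at a time. By \eqref{eq:exchange}, no removal
uncovers a vertex of an edge of $K$. So $A\cap K$ is spanning, and
$|A\cap K|\geq r$. The weights $1/r$ on $K$ and $0$ elsewhere form a conservation
law.
\end{proof}

Let $M$ be a loopless matroid on $E$. Let $H_M$ be the hypergraph whose vertices
are the cocircuits of $M$, and in which $e\in E$ is identified with the set of
cocircuits containing it.

\begin{corollary}\label{cor:matroid}
The hypergraph $H_M$ is order-free. On every steady stream with rates $p$,
\[
\lim_{N\to\infty}\frac{c_e(N)}N=
\max_{F\ni e}\ \min_{F'\subsetneq F}\
\frac{\sum_{f\in F\setminus F'}p_f}{\rk(F)-\rk(F')}\,,
\]
where $F$ and $F'$ range over the flats of $M$.
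\end{corollary}
\begin{proof}
An element $e$ is spanned by $A$ if and only if every cocircuit containing $e$
meets $A$. This says that $e$ lies in the union of $A$ in $H_M$. By the exchange
axiom of $M$, the set of all edges of any minor is then an exchange set. So $H_M$
is order-free, and by \eqref{eq:plus} the limit is
$C_e^+=\max_{U\supseteq e}\nu(\emptyset,U)$.

Only sets $U$ that are unions of edges contribute. These correspond to the flats
$F$, and the covers of $H_M[\emptyset,U]$ are the spanning subsets of $F$. By the
fractional form of Edmonds' base packing theorem \cite[Chapter~42]{Sch}, the
maximum fractional packing of these sets under capacities $p$ is the stated
minimum over $F'$.
\end{proof}

The values in Corollary~\ref{cor:matroid} are the densities of the principal
partition of the weighted matroid, see \cite{Fuj}. The dual of the complete
$r$-uniform hypergraph on $n$ vertices is $H_M$ for the uniform matroid of rank
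$s=n-r+1$. For rates $p_1\geq\cdots\geq p_n$, the limit is therefore
\[
\max\Big(p_e,\ \min_{0\leq i<s}\frac{p_{i+1}+\cdots+p_n}{s-i}\Big).
\]
For $p\equiv1$ this is the value $n/(n-r+1)$ found in \cite{FK} for the random
order. For skewed rates, such as Zipf's, the frequent keys have vanishing
relative error and all other keys share one limiting estimate. This is the shape
observed experimentally for random hashing in \cite{BDLS}.

\section{Concluding remarks}

We determined the extreme errors of conservative update over all steady streams
with given rates. For equal rates, the vanishing of the error below the
peelability threshold does not depend on the order. Neither do the integer error
values of Theorem~\ref{theo:hyper}(iii), nor the exact values on duals of
complete hypergraphs. The critical exponent for $k=2$ and the presence of a jump
for $k\geq3$ do depend on it. In practice, a test on shuffled input may
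underestimate the error on periodic traffic with the same frequencies.

Our results take the stream length to infinity before the size of the sketch.
They do not cover streams without steady rates, such as a stream sorted by key.
For $k\geq3$, Theorem~\ref{theo:main} reduces the two error curves to questions
on fractional packing and covering in random hypergraphs, for which we have only
given bounds. For $k=2$ and $\lambda>\lambda^{(3)}$, we do not know how close a
round-robin stream comes to $f^+(\lambda)$.

\begin{thebibliography}{99}\small

\bibitem{AS} V.~Anantharam and J.~Salez. The densest subgraph problem in sparse
random graphs. \textit{Ann. Appl. Probab.} 26 (2016), 305--327.

\bibitem{BAN} Y.~Ben Mazziane, S.~Alouf and G.~Neglia. Analyzing Count Min Sketch
with conservative updates. \textit{Computer Networks} 217 (2022), 109315.

\bibitem{BM} Y.~Ben Mazziane and O.~Marfoq. Count-Min Sketch with conservative
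updates: worst-case analysis. arXiv:2405.12034, 2024.

\bibitem{BDLS} G.~Bianchi, K.~Duffy, D.~Leith and V.~Shneer. Modeling
conservative updates in multi-hash approximate count sketches. In
\textit{Proc. ITC 24}, 2012.

\bibitem{CoMa} S.~Cohen and Y.~Matias. Spectral Bloom filters. In
\textit{Proc. SIGMOD}, 2003.

\bibitem{CM} G.~Cormode and S.~Muthukrishnan. An improved data stream summary:
the count-min sketch and its applications. \textit{J. Algorithms} 55 (2005),
58--75.

\bibitem{DW} A.~Dimakis and J.~Walrand. Sufficient conditions for stability of
longest-queue-first scheduling: second-order properties using fluid limits.
\textit{Adv. Appl. Probab.} 38 (2006), 505--521.

\bibitem{EF} G.~Einziger and R.~Friedman. A formal analysis of conservative
update based approximate counting. In \textit{Proc. ICNC}, 2015.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. On the evolution of random graphs.
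\textit{Publ. Math. Inst. Hungar. Acad. Sci.} 5 (1960), 17--61.

\bibitem{EV} C.~Estan and G.~Varghese. New directions in traffic measurement and
accounting. In \textit{Proc. SIGCOMM}, 2002.

\bibitem{Fuj} S.~Fujishige. Theory of principal partitions revisited. In
\textit{Research Trends in Combinatorial Optimization}, Springer, 2009.

\bibitem{FK} \'E.~Fusy and G.~Kucherov. Phase transition in count approximation
by Count-Min sketch with conservative updates. In \textit{Proc. CIAC}, 2023.
Numbering as in arXiv:2203.15496.

\bibitem{FK2} \'E.~Fusy and G.~Kucherov. Count-Min sketch with variable number of
hash functions: an experimental study. In \textit{Proc. SPIRE}, 2023.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. The ellipsoid method
and its consequences in combinatorial optimization. \textit{Combinatorica} 1
(1981), 169--197.

\bibitem{Haj} B.~Hajek. Performance of global load balancing by local adjustment.
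\textit{IEEE Trans. Inform. Theory} 36 (1990), 1398--1414.

\bibitem{JL} S.~Janson and M.~J.~Luczak. A simple solution to the $k$-core
problem. \textit{Random Structures Algorithms} 30 (2007), 50--62.

\bibitem{JLS} C.~Joo, X.~Lin and N.~B.~Shroff. Greedy maximal matching:
performance limits for arbitrary network graphs under the node-exclusive
interference model. \textit{IEEE Trans. Automat. Control} 54 (2009).

\bibitem{MFS} S.~A.~Markelon, M.~Fili\'c and T.~Shrimpton. Compact frequency
estimators in adversarial environments. In \textit{Proc. CCS}, 2023.

\bibitem{Mol} M.~Molloy. Cores in random hypergraphs and Boolean formulas.
\textit{Random Structures Algorithms} 27 (2005), 124--135.

\bibitem{PSW} B.~Pittel, J.~Spencer and N.~Wormald. Sudden emergence of a giant
$k$-core in a random graph. \textit{J. Combin. Theory Ser. B} 67 (1996),
111--151.

\bibitem{Sch} A.~Schrijver. \textit{Combinatorial Optimization: Polyhedra and
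Efficiency}. Springer, 2003.

\end{thebibliography}

\end{document}
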